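# A Short Proof of the Mirror Descent Regret Bound for Losses Driven by a Poisson Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nazin, Anulova, and Tremba bounded the regret of mirror descent when convex losses on a convex compact set are charged at the jumps of a Poisson flow. Their bound is explicit and of order $\sqrt T$. It assumes bounded intensity and subgradients, a proxy function with a smooth conjugate, and i.i.d. centered square-integrable noise independent of the flow. We give a short self-contained proof under the same assumptions and with the same constant. The proof applies the tangent inequality for a convex function twice per jump, once to the subgradient and once to the noise. It uses no auxiliary regret theorem, no sharp Taylor estimate, and no comparison of Poisson processes.

## I. INTRODUCTION

The Mirror Descent Method (MDM) is due to Nemirovski and Yudin [3]. Its variant with a growing regularization parameter, also called dual averaging, was analyzed by Nesterov [4] and by Juditsky, Nazin, Tsybakov, and Vayatis [5]. Nazin, Anulova, and Tremba [1] (see also [2]) applied it to losses that arrive with a Poisson flow of bounded random intensity. Their proof conditions on the number of jumps, shows that the conditional regret is monotone, dominates the flow by one of constant intensity, and imports two propositions from [5].

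The imported part can be replaced by later analyses, such as [6, Theorem 5.1] or [7, Theorem 1]. These routes share one plan. They first bound the regret for linear losses, at a cost of $\|g\|_*^2/(2\alpha\beta)$ for each oracle output $g$ (the notation is explained below). The factor $1/2$ is obtained by integration [5], [6] or from lemmas on strong convexity [7]. To reach the constant of [1], this factor must cancel the 2 in the subsequent estimate $\mathbb E\|g\|_*^2\le 2(L^2+\sigma^2)$.

The proof given here avoids both factors. We add the subgradient first and expand in the noise at the resulting point, so no cross term arises, whatever the norm. The plain tangent inequality then gives exactly the constant of [1]. The monotonicity and domination arguments are also unnecessary, because Jensen's inequality needs only the mean number of jumps.

The individual tools are known. The conjugate potential and its telescoping come from [4], [5], and the view of the method as gradient descent on that potential appears in [8]. The noise step is the usual argument for Nemirovski's moment inequality [9]. Gradient and noise are also treated separately in the heavy-tailed analysis of [10]. The contribution is the shorter route to the theorem of [1], which is stated in Section III, illustrated in Section IV, and proved in Appendix A.

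## II. PROBLEM STATEMENT

### A. Preliminaries and Notation

Let $E=\mathbb R^N$ carry an arbitrary norm $\|\cdot\|$, and let $E^*$ be its dual, with norm $\|\cdot\|_*$. The model of [1] has two independent sources of randomness:

1. a Poisson process $X_t$ with random intensity $\lambda_t$ and jump times $0<\tau_1<\tau_2<\cdots$;
2. i.i.d. noise vectors $\xi(1),\xi(2),\ldots$ in $E^*$.

Put $\tau_0=0$.

### B. Loss Function and Control Problem

Let $\Theta\subset E$ be convex and compact. Let $Q:\Theta\to\mathbb R_+$ be continuous and convex, with minimum $Q^*=Q(\theta^*)$ and a Borel subgradient $\partial Q$. In particular,

$$\langle\partial Q(\theta),\theta^*-\theta\rangle\le Q^*-Q(\theta),\qquad\theta\in\Theta.\tag{1}$$

The control $\theta_t$ equals $\theta(i)$ on $[\tau_i,\tau_{i+1})$. At time $\tau_i$, $i\ge1$, the oracle returns

$$g(i)=\partial Q(\theta(i-1))+\xi(i).\tag{2}$$

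The total loss $\hat R_T$ up to time $T$ has mean

$$\mathbb E\hat R_T=\mathbb E\sum_{i=1}^{X_T}Q(\theta(i-1)).\tag{3}$$

The least possible mean loss is $Q^*\,\mathbb EX_T$, attained by the constant control $\theta^*$.

In [1] the criterion is written as $\mathbb E\int_0^TQ(\theta_t)\,dX_t$, which can also be read with $\theta(i)$ in place of $\theta(i-1)$ in (3). The proof covers both readings.

### C. Assumptions

Fix positive constants $L,\bar\lambda,\sigma$.

**A1.** $\|\partial Q(\theta)\|_*\le L$ for all $\theta\in\Theta$.

**A2.** The intensity is non-anticipating, and $0<\lambda_t\le\bar\lambda$ a.s.

**A3.** $\mathbb E\xi(i)=0$ and $\mathbb E\|\xi(i)\|_*^2\le\sigma^2$.

Assumption A2 is used only through

$$\mathbb EX_T=\mathbb E\int_0^T\lambda_t\,dt\le\bar\lambda T.\tag{4}$$

## III. MIRROR DESCENT METHOD

The method is built from a convex proxy function $V:\Theta\to[0,\bar V]$, with $\bar V>0$, and its conjugates

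$$W_\beta(z)=\sup_{\theta\in\Theta}\{-\langle z,\theta\rangle-\beta V(\theta)\},\qquad\beta>0.\tag{5}$$

As in [1, Theorem 1], we assume that each $W_\beta$ is differentiable and that, for some $\alpha>0$ independent of $\beta$,

$$\|\nabla W_\beta(z)-\nabla W_\beta(z')\|\le\frac{\|z-z'\|_*}{\alpha\beta},\qquad z,z'\in E^*.\tag{6}$$

### A. The Continuous-Time Algorithm

The dual and primal variables change only at the jumps of $X$. Given $\beta_0>0$, their values on $[\tau_i,\tau_{i+1})$, $i\ge0$, are

$$\zeta(i)=\sum_{k=1}^{i}g(k),\qquad\theta(i)=-\nabla W_{\beta_i}(\zeta(i)),\qquad\text{where }\beta_i=\beta_0\sqrt{i+1}.\tag{7}$$

### B. Properties of the Proxy Function

The function $W_\beta$ is convex, being a supremum of affine functions.

The controls (7) lie in $\Theta$. Indeed, (5) gives $W_\beta(z-sh)-W_\beta(z)\le s\max_{\theta\in\Theta}\langle h,\theta\rangle$ for $s>0$. Hence $\langle h,-\nabla W_\beta(z)\rangle\le\max_{\theta\in\Theta}\langle h,\theta\rangle$ for every $h$, and no hyperplane strictly separates $-\nabla W_\beta(z)$ from $\Theta$.

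Hypothesis (6) holds whenever $V$ is lower semicontinuous and $\alpha$-strongly convex [6, Proposition 3.8]. This is the usual way to check it, but the proof does not use this fact.

### C. Main Result

**Theorem 1** ([1, Theorem 1]). *In the model of Section II, assume A1–A3 and (6), and run algorithm (7) with*

$$\beta_0=\sqrt{\frac{2(L^2+\sigma^2)}{\alpha\bar V}}.\tag{8}$$

*Then, for every $T>0$,*

$$\mathbb E\hat R_T-Q^*\,\mathbb EX_T\le2\sqrt{\frac{2(\bar\lambda T+1)\,\bar V\,(L^2+\sigma^2)}{\alpha}}.\tag{9}$$

**Remark 1.** Formulas (12)–(13) are partly garbled in the copy of [1] used here; in particular, $\lambda$ appears in place of $\bar V$. Formulas (8)–(9) give the reading that agrees with the coefficient $2\beta_0\bar V$ at the end of the proof in [1].

The next two refinements are proved in Appendix B. Theorem 1 does not depend on them.

**Remark 2.** If $\beta_0$ in (8) is divided by $\sqrt2$, the right-hand side of (9) can also be divided by $\sqrt2$.

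**Remark 3.** The flow may react to past controls. Let $\mathcal F_i=\sigma(\tau_k,\xi(k):1\le k\le i)$. Inequality (9), with the loss defined by (3), remains true if A2, A3, and the independence and i.i.d. assumptions are replaced by $\mathbb EX_T\le\bar\lambda T$ and

$$\mathbb E[\xi(i+1)\mid\mathcal F_i]=0,\qquad\mathbb E[\|\xi(i+1)\|_*^2\mid\mathcal F_i]\le\sigma^2.$$

## IV. EXAMPLE

Requests arrive in a flow satisfying A2. A dispatcher sends each one to one of $N\ge2$ servers, chosen according to a probability vector $\theta$. The cost vectors of the requests are i.i.d. in $[0,1]^N$, are independent of the flow, and have unknown mean $m$. Each cost vector is revealed after the decision and serves as $g(i)$. Then $Q(\theta)=\langle m,\theta\rangle$, and with the $\ell_1$ norm on $E$ we may take $L=\sigma=1$.

For $V(\theta)=\log N+\sum_j\theta_j\log\theta_j$ we have $\bar V=\log N$ and

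$$W_\beta(z)=\beta\log\Big(\frac1N\sum_je^{-z_j/\beta}\Big).$$

The Hessian of $W_\beta$, evaluated on vectors $h,h'$, is $1/\beta$ times their covariance under the probability vector $-\nabla W_\beta(z)$. Its absolute value is at most $\|h\|_\infty\|h'\|_\infty/\beta$, so (6) holds with $\alpha=1$. With $\beta_0=2/\sqrt{\log N}$, the mean excess cost is therefore at most $4\sqrt{(\bar\lambda T+1)\log N}$.

## APPENDIX

### A. Proof of Theorem 1

Put $\Delta_i=Q(\theta(i))-Q^*\ge0$ and

$$U_i(z)=W_{\beta_i}(z)+\langle z,\theta^*\rangle=\sup_{\theta\in\Theta}\{\langle z,\theta^*-\theta\rangle-\beta_iV(\theta)\}.$$

Then $\nabla U_i(\zeta(i))=\theta^*-\theta(i)$. Since $\nabla U_i$ takes values in the bounded set $\theta^*-\Theta$, all expectations below are finite. The tangent inequality at $z+h$, followed by (6), gives

$$U_i(z+h)-U_i(z)\le\langle h,\nabla U_i(z+h)\rangle\le\langle h,\nabla U_i(z)\rangle+\frac{\|h\|_*^2}{\alpha\beta_i}.\tag{10}$$

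*One jump.* Go from $\zeta(i)$ to $y=\zeta(i)+\partial Q(\theta(i))$, and then to $\zeta(i+1)=y+\xi(i+1)$. Applying (10) to each move yields

$$U_i(y)-U_i(\zeta(i))\le-\Delta_i+\frac{L^2}{\alpha\beta_i},\qquad\mathbb E\big[U_i(\zeta(i+1))-U_i(y)\big]\le\frac{\sigma^2}{\alpha\beta_i}.\tag{11}$$

In the first move, the linear term is at most $-\Delta_i$ by (1). In the second, it has mean zero because $\xi(i+1)$ is centered and independent of $y$.

*Summation.* Since $V\ge0$, we have $U_{i+1}\le U_i$ and $U_0(0)\le0$. Taking $\theta=\theta^*$ in the supremum gives $U_n\ge-\beta_n\bar V$. Hence

$$\sum_{i=0}^n\big[U_i(\zeta(i))-U_i(\zeta(i+1))\big]\le U_0(0)-U_n(\zeta(n+1))\le\beta_n\bar V.\tag{12}$$

Take expectations in (11), add the two inequalities, and sum over $i$. By (12) and $\sum_{k=1}^{n+1}k^{-1/2}\le2\sqrt{n+1}$,

$$\sum_{i=0}^n\mathbb E\Delta_i\le\beta_n\bar V+\sum_{i=0}^n\frac{L^2+\sigma^2}{\alpha\beta_i}\le C\sqrt{n+1},\qquad C=\beta_0\bar V+\frac{2(L^2+\sigma^2)}{\alpha\beta_0}.\tag{13}$$

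*The horizon.* By (2) and (7), the $\Delta_i$ are functions of the noise alone, so they are independent of $X_T$. Under either reading of (3), we obtain from (13), Jensen's inequality, and (4) that

$$\mathbb E\hat R_T-Q^*\,\mathbb EX_T\le\mathbb E\sum_{i=0}^{X_T}\Delta_i\le C\,\mathbb E\sqrt{X_T+1}\le C\sqrt{\bar\lambda T+1}.$$

With the choice (8), $C=2\beta_0\bar V$, and this is (9). ∎

### B. Proofs of Remarks 2 and 3

*Remark 2.* By (6),

$$U_i(z+h)-U_i(z)-\langle h,\nabla U_i(z)\rangle=\int_0^1\langle h,\nabla U_i(z+sh)-\nabla U_i(z)\rangle\,ds\le\frac{\|h\|_*^2}{2\alpha\beta_i}.$$

With this in place of (10), the same proof gives $C=\beta_0\bar V+(L^2+\sigma^2)/(\alpha\beta_0)$ for every $\beta_0>0$. For $\beta_0=\sqrt{(L^2+\sigma^2)/(\alpha\bar V)}$, this equals $2\sqrt{\bar V(L^2+\sigma^2)/\alpha}$. ∎

*Remark 3.* The point $y$ is $\mathcal F_i$-measurable, so (11) holds conditionally on $\mathcal F_i$. Thus

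$$\Delta_i\le\mathbb E\big[U_i(\zeta(i))-U_i(\zeta(i+1))\mid\mathcal F_i\big]+\frac{L^2+\sigma^2}{\alpha\beta_i}.$$

Multiply by the indicator of $\{i\le X_T\}=\{\tau_i\le T\}\in\mathcal F_i$, sum over $0\le i\le M$, and take expectations. Inequality (12) and the second inequality in (13) hold pathwise, so they apply at $n=\nu=\min(X_T,M)$. This gives

$$\mathbb E\sum_{i=0}^{\nu}\Delta_i\le C\,\mathbb E\sqrt{\nu+1}\le C\sqrt{\bar\lambda T+1}.$$

Let $M\to\infty$ and use monotone convergence. ∎

## REFERENCES

[1] A. Nazin, S. Anulova, and A. Tremba, "Application of the mirror descent method to minimize average losses coming by a Poisson flow," in *Proc. European Control Conference*, 2014.

[2] A. V. Nazin, S. V. Anulova, and A. A. Tremba, "A mirror descent algorithm for minimization of mean Poisson flow driven losses," *Avtomat. i Telemekh.*, no. 6, pp. 30–38, 2014. English translation in *Autom. Remote Control*, vol. 75, no. 6, 2014.

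[3] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[4] Yu. Nesterov, "Primal-dual subgradient methods for convex problems," *Math. Program.*, vol. 120, pp. 221–259, 2009.

[5] A. B. Juditsky, A. V. Nazin, A. B. Tsybakov, and N. Vayatis, "Recursive aggregation of estimators by the mirror descent algorithm with averaging," *Probl. Inf. Transm.*, vol. 41, no. 4, pp. 368–384, 2005.

[6] J. Kwon and P. Mertikopoulos, "A continuous-time approach to online optimization," arXiv:1401.6956.

[7] H. B. McMahan, "A survey of algorithms and analysis for adaptive online learning," arXiv:1403.3465.

[8] Z. Allen-Zhu and L. Orecchia, "Linear coupling: An ultimate unification of gradient and mirror descent," arXiv:1407.1537.

[9] L. Dümbgen, S. van de Geer, M. Veraar, and J. A. Wellner, "Nemirovski's inequalities revisited," arXiv:0807.2245.

[10] P.-L. Cauvin and P. Mertikopoulos, "Bregman meets Lévy: Stochastic mirror descent with heavy-tailed noise in continuous and discrete time," arXiv:2606.03769.
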